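\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{claim}{Claim}
\newtheorem{thm}{Theorem}
\newtheorem*{cor}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{A Makespan Lower Bound and Near-Optimal Schedules for the Tiled Cholesky Factorization on Heterogeneous Platforms without Communication Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tiled Cholesky factorization is a standard test case for schedulers on heterogeneous machines. Schedules are judged against bounds made of total work and critical paths, and it has not been known how far these bounds are from the optimum. We study $t\times t$ tiles on $p$ processing units of several types, without communication costs. Each type has its own time for each kernel. We prove a lower bound $\Lambda$ on the makespan of every schedule on every such platform. It is given by an explicit recurrence, and it can exceed the sum of the work bound and the critical path by a factor close to $3$.

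For our schedules, we assume that kernel times lie between two positive constants and that each type holds at least a constant fraction of the units. If the fastest POTRF and the fastest SYRK together take no longer than the fastest GEMM, as with flop-based weights on units of different speeds, we give a schedule of makespan
$$\Lambda+O\big(\min(t^{1/2},p^{1/4})+t/p\big).$$
This determines the optimum within a factor $1+O(t^{-1/2})$, uniformly in $p$. Without the condition on POTRF and SYRK, we give a polynomial-time approximation scheme. Both results stem from a compression argument, which sorts the tile rows of a preemptive schedule at no cost.
\end{abstract}

\section{Introduction}

Dense linear algebra libraries express a factorization as a graph of tile operations and leave its execution to a runtime system. On a machine with several types of processing units, the quality of this execution is hard to assess. When a schedule stays far from a lower bound, either one may be at fault. Here we address this question for the tiled Cholesky factorization with a large number of tiles.

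Our starting point is the paper of Quach and Langou~\cite{ql}. For identical units and flop-based weights, they analyze the ALAP (As Late As Possible) schedule and obtain the lower bound
$$t^3/p-3t^2/p+6\sqrt{2p}-7$$
for $p$ up to about $0.185t^2$. They ask for the gap between lower bounds and schedules to be closed asymptotically. An earlier bound derived from ALAP appears in the thesis of Bouwmeester~\cite{bouw}. Beaumont, Langou, Quach and Shilova~\cite{blqs} extend the analysis to arbitrary kernel times, still on identical units. Like these authors, we ignore communications and memory.

The heterogeneous problem was studied by Agullo et al.~\cite{agullo}, who compare actual schedules with bounds obtained by linear programming. For general task graphs on two types of units, the known guarantees are constant factors; see the survey~\cite{survey} and the recent work~\cite{hybrid}. In the experiments of~\cite{hybrid} on the larger tiled Cholesky and LU graphs, the best heuristic is on average about a third above the linear programming bound. To our knowledge, neither an asymptotically tight bound nor an approximation scheme was known for the heterogeneous Cholesky problem.

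Heterogeneity creates an obstacle that work and critical path do not measure. Near the end of the factorization, few tiles remain. The critical path assumes that they are updated on fast units, while the work bound assumes that all units are busy. When there are too many tiles for the fast units and too few for the whole machine, neither pace can be sustained. Our bound quantifies this loss. The difficulty is to prove it for schedules in which the tile rows advance at different speeds.

We use several classical tools. The sorting of rows is a compression, of the kind used to prove the Kruskal--Katona theorem~\cite{frankl}. Our schedules rely on the level algorithm of Horvath, Lam and Sethi~\cite{hls}, on McNaughton's wrap-around idea~\cite{mcn}, and on rounding a vertex of an assignment polytope as in~\cite{lst}. The idea of reading the factorization from its end comes from~\cite{bouw,ql}.

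Section~\ref{sec:context} defines the model and the bound. Section~\ref{sec:sched} builds schedules. Section~\ref{sec:lower} proves the bound for all platforms (Theorem~\ref{th:lower}). The last two results need bounded kernel times and a constant fraction of the units in each type. Section~\ref{sec:tight} shows that the bound is tight under condition~\eqref{H} below (Theorem~\ref{th:tight}) and derives closed forms. Section~\ref{sec:ptas} gives an approximation scheme without~\eqref{H} (Theorem~\ref{th:ptas}).

\section{Context, Notation, Assumptions}
\label{sec:context}

The tasks are POTRF ($C$), TRSM ($T$), SYRK ($S$) and GEMM ($G$), and $t\ge3$. \emph{We reverse time and number the tiles from the bottom right corner.} This does not change makespans. The graph of~\cite{ql} then has tasks $C_k$, $T_{i,k}$, $S_{i,k}$ and $G_{i,j,k}$, each with strictly increasing indices in $\{1,\dots,t\}$. The dependencies are:
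\begin{itemize}
\item $T_{i,j}\to G_{i,j,j+1}\to G_{i,j,j+2}\to\cdots\to G_{i,j,t}$;
\item $C_i\to S_{i,i+1}\to S_{i,i+2}\to\cdots\to S_{i,t}$;
\item $G_{i,j,k}\to T_{i,k}$ and $G_{i,j,k}\to T_{j,k}$;
\item $S_{i,k}\to T_{i,k}\to C_k$.
\end{itemize}
The \emph{level} of a task is its last index. The levels up to $k$ form the graph of a $k\times k$ factorization, which has
$$N_k=k(k-1)/2$$
TRSMs. The tasks $T_{i,\cdot}$ form \emph{row} $i$. The tasks $G_{i,j,\cdot}$ form \emph{chain} $(i,j)$, which is \emph{released} by $T_{i,j}$.

There are $K$ types of units, with $p_r$ units of type $r$ and $p=\sum p_r$. Kernel $X$ takes time $w_r(X)>0$ on type $r$. We set
$$w(X)=\min_r w_r(X),\quad g=w(G),\quad \lambda=w(T)+g.$$
A schedule runs each task on one unit without interruption, and $\OPT$ is the least makespan. A \emph{preemptive} schedule may interrupt and move tasks finitely many times, but never runs a task on two units at once.

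Let $v_1\ge\dots\ge v_p$ be the GEMM speeds $1/w_r(G)$ of the units. Let $V(m)$ be the sum of the first $\min(m,p)$ of them, interpolated linearly for real $m$. Then $V$ is concave and $m/V(m)$ is nondecreasing. We measure work as time multiplied by GEMM speed. Kernel $X$ thus costs at least $\omega_X=\min_r w_r(X)/w_r(G)$, and the total work is at least
$$TW(t)=\tbinom t3+(\omega_T+\omega_S)N_t+\omega_Ct .$$

We call the platform \emph{regular} if all $w_r(X)$ lie in $[1,R]$ and all $p_r\ge\kappa p$, where $R$ and $\kappa>0$ are arbitrary fixed constants. Implicit constants depend only on $R$ and $\kappa$. In algorithmic statements the times are rational, and polynomial means polynomial in $t$, $p$ and the encoding length of the times. Some results also use the condition
\begin{equation}
w(C)+w(S)\le w(G).\tag{H}\label{H}
\end{equation}
It holds for the flop-based weights $(1,3,3,6)$ of $(C,T,S,G)$ divided by any speeds. It typically fails with GPUs, which accelerate POTRF poorly.

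We now define the bound. For $1\le j\le k$, put
\begin{align*}
D_{j,k}&=\sum_{l=j}^{k-1}(N_l-N_j),\\
F(j,k)&=\sum_{l=j+1}^{k}V(N_l-N_j)\,d_l-D_{j,k}.
\end{align*}
Here $d_2=0$ and, successively for $k=3,4,\dots$,
\begin{equation}\label{rec}
\begin{gathered}
d_k\text{ is the least number}\ge\lambda\text{ such that}\\
F(j,k)\ge0\text{ for all }1\le j<k .
\end{gathered}
\end{equation}
Let $\sigma_1=0$, $\sigma_k=d_2+\dots+d_k$, and
\begin{align*}
I&=\sum_{l=3}^t\big(V(p)-V(N_{l+2})\big)d_l,\\
\Lambda&=\max\Big(\sigma_t,\ \frac{TW(t)+I}{V(p)}\Big).
\end{align*}
Given $V$, computing $\Lambda$ takes $O(t^2)$ arithmetic operations. Note that $D_{j,k}$ counts the GEMMs of level at most $k$ in the chains $(i,a)$ with $a>j$; in particular $D_{1,k}=\binom k3$.

Since $F(j,k-1)\ge0$, constraint $(j,k)$ holds as soon as $V(N_k-N_j)d_k\ge N_{k-1}-N_j$. Hence
\begin{equation}\label{dup}
d_k\le\max\big(\lambda,\ N_k/V(N_k)\big).
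\end{equation}
On a regular platform, $d_k=O(1)$ and $\sigma_k=O(k)$ for $k=O(\sqrt p)$.

\section{Schedules built from the end}
\label{sec:sched}

In this section the platform is regular. We first show that it is enough to fix the dates of the TRSMs and the average allocations of the chains. We then construct such allocations. Finally we treat the high levels, which have enough tasks for all units.

A \emph{timetable} is a family of dates $\tau(i,k)$, $1\le i<k\le t$, such that, with $\tau(0,1)=0$,
\begin{align}
\tau(i+1,k)&\ge\tau(i,k),\label{ta}\\
\tau(i,k+1)&\ge\tau(i,k)+\lambda,\label{tb}\\
\tau(i,k)&\ge\tau(i-1,i)+w(C)\notag\\
&\qquad+(k-i)w(S)+w(T).\label{tc}
\end{align}
Its \emph{length} is $L=\tau(t-1,t)+w(C)$.

Given a positive integer $\theta$, \emph{round} $u\ge0$ is the interval $[u\theta,(u+1)\theta)$. A \emph{plan of period} $\theta$ is a timetable together with numbers $y_{ijru}\ge0$, the time given to chain $(i,j)$ on type $r$ in round $u$, such that:
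\begin{itemize}
\item[(P1)] $\sum_ry_{ijru}\le\theta$ and $\sum_{i,j}y_{ijru}\le p_r\theta$;
\item[(P2)] $y_{ijru}=0$ if $(u+1)\theta\le\tau(i,j)$;
\item[(P3)] for all $i<j<k\le t$,
$$\sum_{u\le\tau(i,k)/\theta}\ \sum_r\frac{y_{ijru}}{w_r(G)}\ge k-j-\theta .$$
\end{itemize}

\begin{claim}\label{cl:round}
Suppose that $\theta\ge\max(R,\sqrt L)$ and that $\theta t/p$ is below a suitable constant. A plan of period $\theta$ and length $L$ can be turned, in polynomial time, into a schedule of makespan at most $(1+O(\theta t/p))L$.
\end{claim}

\begin{proof}
A chain on a fastest unit advances faster than its row. We use this to give each chain a lead that absorbs all rounding errors. Put
$$b=4(K+1)\theta,\quad h=\lceil Rb\rceil,\quad \eta=\frac{(h+2)t+K\theta}{\kappa p}.$$
Then $\eta=O(\theta t/p)$, and we may assume $\eta\le1/2$. Stretch the dates and the rounds to $\tau'=\tau/(1-\eta)$ and $\theta'=\theta/(1-\eta)$, keeping the numbers $y$.

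\emph{Tasks near the panel.} The following tasks run on a fastest type for their kernel. Task $T_{i,k}$ ends at $\tau'(i,k)$. The tasks $C_i,S_{i,i+1},S_{i,i+2},\dots$ run back to back from $\tau'(i-1,i)$. The \emph{head} of chain $(i,j)$, made of its first $h+b$ tasks (or all of them if there are fewer), runs back to back from $\tau'(i,j)$.

By~\eqref{tb}, a head task $G_{i,j,k}$ ends by the start of $T_{i,k}$. By~\eqref{ta}, $T_{j,k}$ starts no earlier than $T_{i,k}$. The dependencies involving $C$ and $S$ hold by~\eqref{ta} and~\eqref{tc}. Since $(h+b)g\le h\lambda$, the head of $(i,j)$ ends by $\tau'(i,j+h)$ when $j+h\le t$. So at most $h$ heads per row are active at once, and all these tasks use at most $(h+2)t$ units.

\emph{The other GEMMs.} If chain $(i,j)$ is longer than its head, it receives in stretched round $u+1$ the time that the plan gives to chain $(i,j+h)$ in round $u$. By (P2), this happens after the end of its head.

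Cut a stretched round into $\theta$ equal slots, each of length at most $2$. Round each allocation down to a whole number of slots. Lay the $K$ allocations of a chain end to end, and shift them cyclically by one of the $\theta$ possible amounts. If each chain uses each shift with weight $1/\theta$, then by (P1) type $r$ has load at most $(1-\eta)p_r$ in every slot. This is a feasible linear system in nonnegative weights, with one equation per chain and $K\theta$ inequalities. At a vertex, at most $K\theta$ chains have fractional weights. Give these chains any shift. The load is now at most $(1-\eta)p_r+K\theta$.

With the tasks near the panel, at most $p_r$ intervals overlap on type $r$. Each interval can therefore be assigned to a single unit. A chain has at most $K+1$ intervals per round, and runs as many whole GEMMs as fit in each, until it is finished. The two roundings cost it at most $2K+(K+1)\le4K$ GEMMs per round.

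It remains to check that $G_{i,j,k}$, for $k>j+h+b$, ends by the start of $T_{i,k}$. Let $u_0=\lfloor\tau(i,k)/\theta\rfloor\le\theta$. Task $T_{i,k}$ starts no earlier than $u_0\theta'-R\ge(u_0-1)\theta'$. By then the allocations of the rounds up to $u_0-3$ have been used. The three missing rounds account for at most $3\theta$ GEMMs. By (P3) for chain $(i,j+h)$, there has been room for at least
$$k-(j+h)-\theta-3\theta-4K\theta=k-j-(h+b)$$
GEMMs after the head, as required. The last task is $C_t$, and it ends by $L/(1-\eta)$.
\end{proof}

\begin{claim}\label{cl:level}
Assume~\eqref{H}. Let $e_2,\dots,e_{t-1}\ge\lambda$ satisfy
\begin{equation}\label{strict}
\sum_{l=j+1}^{k-1}V(N_l-N_j)\,e_l\ge D_{j,k}
\end{equation}
for $1\le j<k\le t$. Then, for every period, there is a plan of length $\lambda+\sum e_l+w(C)$.
\end{claim}

\begin{proof}
Let $\tau_1=0$, $\tau_2=\lambda$, $\tau_{l+1}=\tau_l+e_l$ and $\tau(i,k)=\tau_k$. This is a timetable, because~\eqref{H} gives~\eqref{tc}.

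View chain $(i,j)$ as a point that appears at time $\tau_j$ at position $j$ on a half-line, and moves at the speed of the unit it is given. Apply the level algorithm~\cite{hls}: the fastest units serve the lowest points, and points at the same position share their units equally. Points that meet never separate, so there are polynomially many events.

We show by induction that all positions are at least $k$ at time $\tau_k$. By the induction hypothesis, each point that appeared before $\tau_k$ did so at or below all the others. Positions are thus nonincreasing in $j$. Just before $\tau_k$, the lowest group consists of the chains $(i,a)$ with $j<a<k$, for some $j\ge1$. These points have always been strictly below all the others, so they have always had the fastest units. Their total displacement is the left side of~\eqref{strict}. A total of $D_{j,k}$ brings them to position $k$, which proves the induction step.

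Let $y_{ijru}$ be the time that point $(i,j)$ receives on type $r$ in round $u$. Then (P1)--(P3) hold.
\end{proof}

\begin{claim}\label{cl:steady}
Let $t>t_0\ge c_0\sqrt p$, where $c_0$ is a large enough constant. Once the levels up to $t_0$ are finished, the other levels can be executed in time
$$\frac{TW(t)-TW(t_0)}{V(p)}+O(1+t/p).$$
\end{claim}

\begin{proof}
For each $k=t_0+1,\dots,t$, form six batches $(k,0),\dots,(k,5)$, ordered lexicographically. Put $T_{\cdot,k-1}$ in $(k,1)$ and $C_{k-1}$ in $(k,3)$, unless they are already finished. Put $G_{\cdot,k-1,k}$ in $(k,3)$, each other $G_{i,j,k}$ in $(k,j\bmod6)$, and $S_{\cdot,k}$ in $(k,5)$. Every dependency between these tasks goes forward by at least two batches. A batch contains at least $k^2/20$ GEMMs and at most $k$ other tasks.

We append the batches in order to the queues of the units, with no idle time. In a batch, the tasks of kernel $X\ne G$ are first spread evenly over a type that attains $\omega_X$. Each GEMM then goes to a queue that ends earliest.

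Suppose that all queues end in $[m,m+R]$ before a batch. After its tasks other than GEMMs, they end by $m+2R+Rk/(\kappa p)$. Some unit then receives at least $k^2/(20p)$ GEMMs. Hence the new earliest end satisfies
$$m'\ge m+\frac{k^2}{20p}-1\ge m+2R+\frac{Rk}{\kappa p}.$$
So all queues now end in $[m',m'+R]$. Moreover $m'\ge m+R$, so the next batch starts after the previous one has ended. All dependencies are respected.

Every task of kernel $X$ costs exactly $\omega_X$, so the batches end within $(TW(t)-TW(t_0))/V(p)+R$. The remaining tasks $T_{\cdot,t}$ and $C_t$ take $O(1+t/p)$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

In this section the platform is arbitrary. The plan of Claim~\ref{cl:level} advances all rows together. A schedule could instead rush a few rows in order to release chains early. We show that it must still execute as many GEMMs to release a given number of chains.

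Call a preemptive schedule \emph{sorted} if $T_{i,k}$ ends no later than $T_{i+1,k}$ whenever $i+1<k$.

\begin{claim}\label{cl:sort}
For every preemptive schedule, there is a sorted one with the same makespan.
\end{claim}

\begin{proof}
Let $f_X(s)\in[0,1]$ be the fraction of task $X$ executed at time $s$. A dependency $X\to Y$ says that $f_Y(s)>0$ implies $f_X(s)=1$.

Fix $a$. Exchanging the indices $a$ and $a+1$ is an automorphism of the graph induced by the levels $k\ge a+2$, if the first two indices of a GEMM are read as an unordered pair. It exchanges the following pairs $(X,X')$:
\begin{gather*}
(T_{a,k},T_{a+1,k}),\qquad(S_{a,k},S_{a+1,k}),\\
(G_{i,a,k},G_{i,a+1,k})\quad\text{for }i<a,\\
(G_{a,j,k},G_{a+1,j,k})\quad\text{for }j>a+1,
\end{gather*}
and it fixes the other tasks. In each pair, give $X$ the progress $\max(f_X,f_{X'})$ and $X'$ the progress $\min(f_X,f_{X'})$. The two tasks have the same kernel, so this is achieved by exchanging their allocations whenever $f_X<f_{X'}$.

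We check the dependencies, first within these levels. No arc joins a first member of a pair and a second member of a pair, in either direction. Arcs between pairs therefore come as $X\to Y$ and $X'\to Y'$, and both the maximum and the minimum preserve them. A fixed task that precedes or follows one member of a pair does so for both, and these arcs are preserved too.

No arc leaves these levels. An arc entering a second member is preserved, because that task is only delayed. The arcs entering a first member are $G_{i,a,a+1}\to G_{i,a,a+2}$ and $S_{a,a+1}\to S_{a,a+2}$. They are preserved because their origins also precede the second members:
\begin{gather*}
G_{i,a,a+1}\to T_{i,a+1}\to G_{i,a+1,a+2},\\
S_{a,a+1}\to T_{a,a+1}\to C_{a+1}\to S_{a+1,a+2}.
\end{gather*}

The operation puts the end dates of $T_{a,k}$ and $T_{a+1,k}$ in order, for all $k\ge a+2$ at once, and changes no other TRSM. Applying it as in bubble sort yields a sorted schedule.
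\end{proof}

Fix a sorted schedule. Rank the TRSMs by end date, breaking ties by row index, and give each chain the rank of the TRSM that releases it. Let $s_k$ be the end date of the TRSM of rank $N_k$, and let $s_1=s_2$.

\begin{claim}\label{cl:count}
We have $s_k\ge s_{k-1}+\lambda$ for $k\ge3$. For $1\le j<k\le t$,
\begin{equation}\label{cap}
\sum_{l=j+1}^kV(N_l-N_j)(s_l-s_{l-1})\ge D_{j,k}.
\end{equation}
At any time before $s_k$, at most $N_{k+2}$ tasks are running.
\end{claim}

\begin{proof}
The path $T_{i,l}\to G_{i,l,l+1}\to T_{i,l+1}$ shows that the TRSMs of a row end in order, at least $\lambda$ apart. It also shows that all $N_i$ TRSMs of level at most $i$ precede $C_i$, and hence all tasks $S_{i,\cdot}$ and $T_{i,\cdot}$.

The set $P$ of the TRSMs of rank at most $N_k$ therefore lies in the rows $i<k$. Two of the $k$ TRSMs of ranks $N_{k-1},\dots,N_k$ share a row, which gives $s_k\ge s_{k-1}+\lambda$. Before $s_k$, fewer than $N_k$ chains are released, and only tasks $C_i$, $S_{i,\cdot}$, $T_{i,\cdot}$ with $i<k$ can run besides them, at most two for each $i$. This makes at most $N_k+2k\le N_{k+2}$ tasks.

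We turn to~\eqref{cap}. Let $n_i$ be the number of elements of $P$ in row $i$. If $n_i>k-i$, then $T_{i,k+1}\in P$. As the schedule is sorted, $T_{i',k+1}\in P$ and $n_{i'}>k-i'$ for every $i'<i$. The differences $n_i-(k-i)$, for $1\le i<k$, are thus positive on an initial segment and nonpositive afterwards. They add up to zero, so their sum over any final segment is nonpositive.

Let $1\le y\le k-j$. The quantity $\min(n_i,y)-\min(k-i,y)$ is at most $n_i-(k-i)$ when $k-i<y$, and at most zero otherwise. Hence
\begin{equation}\label{iso}
\sum_{i<k}\min(n_i,y)\le\sum_{i<k}\min(k-i,y)=N_k-N_{k-y}.
\end{equation}
The left side counts the $T_{i,a}\in P$ that are followed by fewer than $y$ elements of $P$ in their row. For every other $T_{i,a}\in P$, the task $T_{i,a+y}$ is in $P$, so chain $(i,a)$ has finished $y$ GEMMs at time $s_k$.

Consider the $N_k-N_j$ chains of rank in $(N_j,N_k]$. By~\eqref{iso}, at least $N_{k-y}-N_j$ of them have finished $y$ GEMMs at time $s_k$. Summing over $y$, they have finished at least $D_{j,k}$ GEMMs in all. None of them runs before $s_j$. Between $s_{l-1}$ and $s_l$, at most $N_l-N_j$ of them are released, so their total speed is at most $V(N_l-N_j)$. This proves~\eqref{cap}.
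\end{proof}

\begin{thm}[Lower bound]\label{th:lower}
On every platform, every schedule of the $t\times t$ tiled Cholesky factorization has makespan at least $\Lambda$, even if it is preemptive.
\end{thm}

\begin{proof}
By Claim~\ref{cl:sort} we may assume that the schedule is sorted. Let $x_l=s_l-s_2-\sigma_l$, so $x_1=x_2=0$. We show by induction that $x_k\ge0$. If $d_k=\lambda$, then $x_k\ge x_{k-1}$. Otherwise $F(j,k)=0$ for some $j<k$. Subtract this equality from~\eqref{cap} and sum by parts. With $a_l=V(N_l-N_j)$, we get
$$a_kx_k\ge\sum_{l=j}^{k-1}(a_{l+1}-a_l)x_l\ge0 .$$
Hence $s_k\ge\sigma_k$ for all $k$, and the makespan is at least $\sigma_t$.

Between times $\sigma_{l-1}$ and $\sigma_l$, at most $N_{l+2}$ tasks run. The idle units then have total speed at least $V(p)-V(N_{l+2})$. So $V(p)$ times the makespan is at least $TW(t)+I$.
\end{proof}

Let us compare this with the classical bounds. The partial sums of $V(N_l)d_l-N_{l-1}$ are the numbers $F(1,k)\ge0$. Summing by parts with the nonincreasing weights $1/V(N_l)$ gives
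\begin{equation}\label{simple}
\OPT\ge\sigma_t\ge\sum_{l=3}^t\frac{N_{l-1}}{V(N_l)} .
\end{equation}
Take flop-based weights and $p=N_t$, and let a fraction $\rho^{-2}$ of the units be $\rho$ times faster than the others. Then $V(m)\le(m+p/\rho)/6$, so~\eqref{simple} is at least
$$\Big(6\int_0^1\frac{x^2\,dx}{x^2+1/\rho}-o(1)\Big)t$$
as $t\to\infty$. The coefficient tends to $6$ as $\rho$ grows. The work bound $TW(t)/V(p)$ is at most $(2+o(1))t$, and the critical path on the fast units is at most $9t/\rho$. A bound that adds part of the first to part of the second, as the ALAP bound does, can thus miss the optimum by a factor arbitrarily close to $3$.

\section{Tightness of the lower bound}
\label{sec:tight}

The platform is regular again. To join the schedules of Claims~\ref{cl:level} and~\ref{cl:steady}, we need to know that the first one eventually leaves no capacity unused.

\begin{claim}\label{cl:zero}
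If the constant $c_0$ is large enough, then $F(1,k)=0$ for all $k\ge c_0\sqrt p$.
\end{claim}

\begin{proof}
Let $k_1$ be the least integer with $N_{k_1}\ge(2R+1)p$. For $k>k_1$,
$$F(1,k)-F(1,k-1)=V(p)d_k-N_{k-1}.$$
If $d_k\le2R$, this is at most $-p$. Otherwise $d_k>\lambda$, so $F(j,k)=0$ for some $j$, and $V(N_k-N_j)d_k\le N_{k-1}-N_j$. As $V(m)\ge m/R$ for $m\le p$, this forces $N_k-N_j>p$, and the difference is at most $-N_j$.

So $F(1,\cdot)$ is nonnegative and nonincreasing from $k_1$ on, and $F(1,k_1)\le p\sigma_{k_1}=O(p^{3/2})$. It can drop by $p$ or more only $O(\sqrt p)$ times. Hence there is a $k=O(\sqrt p)$ with $k>k_1+\sigma_{k_1}$ for which $F(j,k)=0$ and $N_j<p$.

Compare $F(1,k)$ with $F(j,k)$. The coefficients of $d_l$ agree for $l>k_1$, and differ by at most $N_j$ for $l\le k_1$, since speeds are at most $1$. Also $D_{1,k}-D_{j,k}\ge N_j(k-j)$ and $j<k_1$. Therefore
$$F(1,k)\le N_j\big(\sigma_{k_1}-(k-j)\big)\le0 .$$
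Thus $F(1,\cdot)$ vanishes from $k$ on.
\end{proof}

\begin{thm}[Optimal makespan]\label{th:tight}
On a regular platform satisfying~\eqref{H}, for all $t$ and $p$,
$$\Lambda\le\OPT\le\Lambda+O\big(\min(t^{1/2},p^{1/4})+t/p\big).$$
In particular $\OPT=(1+O(t^{-1/2}))\Lambda$. A schedule meeting the upper bound can be computed in polynomial time.
\end{thm}

\begin{proof}
Let $t_0=\lceil c_0\sqrt p\rceil$, and suppose first that $t\le t_0$. If $p$ or $t$ is bounded, any greedy schedule takes time $O(1)$. We thus assume that both are large, and in particular that $\kappa p\ge4t$.

Put $\eta=4t/(\kappa p)$ and $e_l=(1+\eta)\max(d_l,\lambda)$. To verify~\eqref{strict}, let
$$m=N_{k-1}-N_j=D_{j,k}-D_{j,k-1}.$$
If $m\le\kappa p$, then $V(x)=x/g$ for $x\le m$, and~\eqref{strict} holds term by term because $e_l\ge g$. Otherwise, since consecutive $N_l$ differ by less than $t$,
$$D_{j,k-1}\ge\sum_{a\ge1}\max(m-at,0)\ge\frac{m^2}{4t}\ge\frac m\eta .$$
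As $F(j,k-1)\ge0$, the left side of~\eqref{strict} is at least $(1+\eta)D_{j,k-1}\ge D_{j,k}$.

Claim~\ref{cl:level} gives a plan of length $L\le\sigma_t+O(1)=O(t)$. Apply Claim~\ref{cl:round} with $\theta=\lceil R+\sqrt L\rceil$, so that $\theta t/p=O(t^{-1/2})$. The makespan is at most
$$\sigma_t+O(1+t^{5/2}/p)=\sigma_t+O\big(\min(t^{1/2},p^{1/4})\big).$$

Now let $t>t_0$. Schedule the levels up to $t_0$ as above, and the others by Claim~\ref{cl:steady}. By Claim~\ref{cl:zero},
\begin{align*}
V(p)\sigma_{t_0}&=\tbinom{t_0}3+\sum_{l=3}^{t_0}\big(V(p)-V(N_l)\big)d_l\\
&\le TW(t_0)+I+O(p).
\end{align*}
Indeed, only the $l$ with $N_l<p$ contribute, these have $d_l=O(1)$, and the differences $V(N_{l+2})-V(N_l)$ add up to at most $2p$. The makespan is thus at most $(TW(t)+I)/V(p)+O(p^{1/4}+t/p)$.

The relative error follows from $\Lambda=\Omega(t+t^3/p)$.
\end{proof}

The recurrence~\eqref{rec} can be solved when the speeds are close, and when there are two very different speeds.

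\begin{cor}
Consider a regular platform satisfying~\eqref{H}, with $t\ge c_0\sqrt p$. In each of the two cases below,
$$\OPT=\frac{TW(t)+\sum_{q=1}^pv_q\,\sigma(\sqrt{2q})}{V(p)}+O\Big(p^{1/4}+\frac tp\Big).$$
\emph{(i)} If $\lambda V(p)\ge p$, take $\sigma(z)=\lambda z$.

\noindent\emph{(ii)} Suppose that there are two types, with $p_1$ units of GEMM time $g$ and the others of GEMM time $g'$, and that $\lambda/g+\lambda/g'\le2$. Let $u\in[1/2,1)$ solve
$$3u^2-2u^3=\varphi:=\frac{1-\lambda/g'}{\lambda/g-\lambda/g'},$$
and put $z_*=\sqrt{2p_1}/u$ and $a=\sqrt{2p_1(g'/g-1)}$. Take $\sigma(z)=\lambda z$ for $z\le z_*$ and, for $z>z_*$,
$$\sigma(z)=\lambda z_*+g'\Big[x-a\arctan\frac xa\Big]_{x=z_*}^{x=z}.$$
\end{cor}

\begin{proof}
We may assume that $p$ is large. Exchanging the sums in $I$ gives $I=\sum_qv_q\sigma_{k(q)}$, with $k(q)=\sqrt{2q}+O(1)$ and $N_{k(q)}\le p$. Claim~\ref{cl:zero} shows, as above, that $\Lambda=(TW(t)+I)/V(p)+O(1)$. It is thus enough to prove that $\sigma_k=\sigma(k)+O(1)$ when $N_k\le p$. In case (i), this follows from~\eqref{dup}.

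In case (ii), these $\sigma_k$ do not change if we take
$$V(m)=m/g'+(1/g-1/g')\min(m,p_1)$$
for all $m$. Let $k\le z_*$, and try $d_l=\lambda$ for $3\le l\le k$. Put $j'=\sqrt{j^2+2p_1}$. If $j'\ge k$, then $N_k-N_j\le p_1$ and $F(j,k)\ge0$ term by term. Otherwise let
$$Q(x)=\int_x^k\frac{z^2-x^2}2\,dz=\frac{(k-x)^2(k+2x)}6 .$$
Replacing sums by integrals shows that, up to $O(p)$, $F(j,k)$ equals
\begin{equation}\label{cont}
\Big(\frac\lambda g-\frac\lambda{g'}\Big)Q(j)\Big(1-\frac{Q(j')}{Q(j)}-\varphi\Big).
\end{equation}
With $B(x)=(k-x)(k+2x)$, the derivative of $\log(Q(j')/Q(j))$ in $j$ is $6j(1/B(j)-1/B(j'))$. It is nonpositive, because
$$B(j)-B(j')=(j'-j)(2j+2j'-k)$$
and $k\le z_*\le2j'$. So the last factor of~\eqref{cont} is at least its value at $j=0$, which is $3x^2-2x^3-\varphi$ with $x=\sqrt{2p_1}/k$.

If $k\le z_*-c$, this value is $\Omega(c/\sqrt p)$, since $3x^2-2x^3$ is concave on $[u,1]$ and $1-\varphi=\Omega(1)$. The first factor of~\eqref{cont} is at least $1/R$. Also $Q(j)=\Omega(p^{3/2})$, as $j'-j\ge p_1/k$. For a large constant $c$, all constraints hold, so $d_k=\lambda$ up to $k_*=\lfloor z_*-c\rfloor$.

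Expression~\eqref{cont} vanishes at $j=0$, $k=z_*$. Hence $F(1,k_*)=O(p)$. Summing by parts as for~\eqref{simple}, we get for $k>k_*$
$$\sigma_k-\sigma_{k_*}\ge\sum_{l=k_*+1}^k\frac{N_{l-1}}{V(N_l)}-O(1).$$
The same vanishing says that $\lambda V(z^2/2)-z^2/2$ has integral zero on $[0,z_*]$. Hence $m/V(m)\ge\lambda$ for $m\ge z_*^2/2$, and~\eqref{dup} gives the matching upper bound. Finally, the sum equals $\int_{z_*}^kg'x^2/(x^2+a^2)\,dx+O(1)$.
\end{proof}

For identical units with flop-based weights, case (i) reads $t^3/p+6\sqrt{2p}$, which recovers the term found in~\cite{ql}. For flop-based weights on two speeds, case (ii) covers every fixed speed ratio of at least $3$.

\section{Arbitrary kernel times}
\label{sec:ptas}

When~\eqref{H} fails, the path through the diagonal tiles is slower than a row, and the timetable of Claim~\ref{cl:level} is no longer valid. Theorem~\ref{th:lower} still holds, but we do not claim that it is tight. Claim~\ref{cl:sort} remains useful, because a sorted schedule has a short approximate description.

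\begin{thm}[Approximation scheme]\label{th:ptas}
Fix $R$, $\kappa$ and $\varepsilon>0$. On every regular platform, whether or not~\eqref{H} holds, a schedule of makespan at most $(1+\varepsilon)\OPT$ can be computed in polynomial time.
\end{thm}

\begin{proof}
Level $k$ can be executed by itself in time $O(1+k^2/p)$: first its GEMMs and SYRKs, then its TRSMs, then $C_k$. Let $c$ be a large constant depending on $\varepsilon$.

If $t\ge c\sqrt p$, execute the levels up to $\lceil c_0\sqrt p\rceil$ in this way, and the others by Claim~\ref{cl:steady}. The makespan is $TW(t)/V(p)+O(\sqrt p+t/p)$. As $\OPT\ge TW(t)/V(p)=\Omega(t^3/p)$, this suffices.

Otherwise $p>t^2/c^2$, and $\OPT\le c't$ with $c'=O(c^2)$. Let $\theta=\lceil\delta t\rceil$, where $\delta>0$ is a constant so small that Claim~\ref{cl:round} loses a factor at most $1+\varepsilon$ for large $t$. Bounded values of $t$ are solved by exhaustive search. We may thus assume that $t$ is large and $\theta\ge\max(R,\sqrt{c't})$.

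Apply Claim~\ref{cl:sort} to an optimal schedule. The end dates $\tau(i,k)$ of the TRSMs form a timetable of length at most $\OPT$. For each multiple $k\le t$ of $\theta$, guess the integers
$$u(i,k)=\lfloor\tau(i,k)/\theta\rfloor,\qquad i<k.$$
They are nondecreasing in $i$ and at most $c'/\delta$, and there are at most $1/\delta$ values of $k$. So there are only $t^{O(c'/\delta^2)}$ guesses.

For each guess, compute the least timetable $\hat\tau$ with $\hat\tau(i,k)\ge\theta u(i,k)$ at the guessed entries. This is a longest path computation, since the constraints~\eqref{ta}--\eqref{tc} are acyclic. Then look for numbers $y$ satisfying (P1)--(P3) for $\hat\tau$, by linear programming.

For the right guess we have $\hat\tau\le\tau$, and we check that the times used by the sorted schedule form a solution. Condition (P1) is clear, and (P2) follows from $\hat\tau\le\tau$. For (P3) we may assume $k>j+\theta$. Let $k'$ be the largest multiple of $\theta$ not exceeding $k$, so $k'>k-\theta>j$. Since $\hat\tau(i,k)\ge\theta u(i,k')$, the rounds counted in (P3) cover $[0,\tau(i,k')]$. In this interval chain $(i,j)$ executes at least $k'-j\ge k-j-\theta$ GEMMs.

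The shortest plan found thus has length at most $\OPT$. Claim~\ref{cl:round} turns it into the required schedule.
\end{proof}

\section{Conclusion}

We have given an explicit lower bound for the tiled Cholesky factorization on any heterogeneous platform without communication costs. It is cheap to evaluate and holds for every $t$. On regular platforms satisfying~\eqref{H} it is asymptotically the optimal makespan, and preemption brings no asymptotic gain. On all regular platforms, the optimum can be approximated within any fixed precision in polynomial time.

Two questions remain. First, our approximation scheme is far too slow for practical use. An explicit tight bound when~\eqref{H} fails would be valuable for GPU platforms. Second, our schedules reserve units of the fastest types for the tasks near the panel. When such a type holds only a vanishing fraction of the units, it may be unable to serve all these tasks, and the constant $\lambda$ should then depend on the level.

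\end{document}
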